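# When Zero-Detectability Implies Integral-Input-Output to State Stability, and with Which Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear systems, integral-input-output to state stability (iIOSS) is the same as detectability. We ask how much of this equivalence survives for nonlinear systems. A forward complete real-analytic system without inputs is shown to satisfy the integral estimate if and only if it is zero-detectable. This is false for smooth systems. For rational systems without inputs, a gain $\gamma$ serves for all zero-detectable, globally Lipschitz systems exactly when $\int_0^\infty\gamma(e^{-t})\,dt=\infty$. If only a one-sided linear growth bound is imposed, the exact condition is $\int_0^\infty\gamma(\exp(-e^t))\,dt=\infty$. For forward complete analytic systems which are affine in the input, we characterize iIOSS through the zero dynamics. The equivalence with zero-detectability persists when these are confined to a bounded set.

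## 1 Introduction

The systems studied here have the form

$$\dot x(t)=f(x(t))+G(x(t))u(t),\qquad y(t)=h(x(t)), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Unless we say otherwise, $f$, $G$ and $h$ are real-analytic, $f(0)=0$, $h(0)=0$, and the system is forward complete. A system *without inputs* is one with $m=0$.

Output to state stability (OSS) and input-output to state stability (IOSS), developed in [17, 10], express detectability as a bound on the state by supremum norms of the measured signals. Replacing these norms by integrals, as in the integral input to state stability (iISS) of [14], leads to the iIOSS property, called iOSS in the absence of inputs. Ingalls [8] characterized it by the existence of a Lyapunov function. A discounted incremental version has since been used in state estimation [13].

Each of these properties implies *zero-detectability*: the origin is globally asymptotically stable for the motions with zero input and zero output. For linear systems the converse holds (see [8], Remark 2.4), and it has been extended to linear systems on Banach spaces with a finite-dimensional unstable part [5]. For nonlinear systems zero-detectability is regarded as far weaker, since it says nothing about outputs which are small but nonzero; see the introduction of [10] and the counterexamples in [6]. Already $\dot x=x$, $y=x/(1+x^2)$ is zero-detectable and not OSS. The published characterizations of the integral properties [8, 3, 1] start from a dissipation inequality or an energy condition in which a gain is already present.

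We ask whether zero-detectability by itself produces the *integral* estimate, and with which gain. We have not found this question in the literature. The answer has three parts.

First, for analytic systems without inputs, zero-detectability and iOSS coincide (Theorem 1). Combined with [8], this gives a converse Lyapunov theorem for zero-detectability itself.

Second, although no single gain serves for all analytic systems, one can be named in advance for two classes of rational systems without inputs. A gain which behaves near zero like $1/\log(1/s)$ works whenever $f$ is globally Lipschitz. One which behaves like $1/\log\log(1/s)$ works whenever $x\cdot f(x)\le C(1+|x|^2)$. Theorem 2 determines all the gains that work throughout each class. In each class, one four-dimensional system admits no other gains.

Third, the equivalence can fail in the presence of inputs. Theorem 3 locates the obstruction in the zero dynamics, and shows that it disappears when the states from which the output can be held at zero form a bounded set.

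### 1.1 Basic Definitions and Notation

We write $|\cdot|$ for Euclidean and induced matrix norms, and $\operatorname{meas}$ for Lebesgue measure. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ which vanish at zero, and $\mathcal K_\infty$ of its unbounded members. A function $\beta(s,t)$ is in $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases continuously to zero in $t$.

An *input* is a measurable, locally essentially bounded map $u:\mathbb R_{\ge0}\to\mathbb R^m$. The corresponding solution from $\xi$ is $x(t,\xi,u)$, and its output is $y(t,\xi,u)$. Forward completeness means that these exist for all $t\ge0$.

Since we will take weak limits, we use the word *trajectory* for any pair $(x,u)$ on $\mathbb R_{\ge0}$ in which $u$ is locally integrable, $x$ is locally absolutely continuous, and (1) holds almost everywhere. A trajectory is *divergent* if $|x(t)|\to\infty$.

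A function is *rational* if it is a quotient of real polynomials whose denominator has no zero in $\mathbb R^n$. A *rational system* is a system without inputs for which $f$ and $h$ have rational components.

## 2 The iIOSS and Zero-Detectability Properties

**Definition 2.1** ([10, 8]) System (1) is *iIOSS with gains* $\gamma_1,\gamma_2\in\mathcal K$ if, for some $\alpha\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$,

$$\alpha(|x(t)|)\le\beta(|x(0)|,t)+E(t),\qquad E(t):=\int_0^t\gamma_1(|y(s)|)+\gamma_2(|u(s)|)\,ds, \tag{2}$$

for all initial states, all inputs and all $t\ge0$. We call $E(\infty)$ the *energy*. When $m=0$ we say that the system is *iOSS*, and that $\gamma_1$ is an *iOSS gain*. □

**Definition 2.2** Let $N$ be the closed set of states $\xi$ with $y(t,\xi,0)=0$ for all $t\ge0$. The system is *zero-detectable* if

1. $x(t,\xi,0)\to0$ for each $\xi\in N$;
2. for each $\varepsilon>0$ there is $\delta>0$ such that $|x(t,\xi,0)|<\varepsilon$ for all $t\ge0$ whenever $\xi\in N$ and $|\xi|\le\delta$. □

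**Remark 2.3** The bound (2) extends to all trajectories. To see this, replace $u$ by zero wherever $|u|>k$. These truncations converge to $u$ in $L^1$ on bounded intervals, so by Gronwall's Lemma their solutions converge locally uniformly to $x$. In particular, an iIOSS system is zero-detectable and its trajectories of finite energy are bounded.

We also note that $y(\cdot,\xi,0)$ is analytic, so its zeros are isolated unless $\xi\in N$. □

### 2.1 A Test for Gains

Forward completeness will be used in the following form, which extends to all trajectories by the same truncation.

**Lemma 2.4** ([2], Corollary 2.13) There are $\chi_1,\chi_2,\chi_3,\sigma\in\mathcal K_\infty$ and $c\ge0$ such that, for all $\xi$, $u$ and $t$,

$$|x(t,\xi,u)|\le\chi_1(t)+\chi_2(|\xi|)+\chi_3\Big(\int_0^t\sigma(|u(s)|)\,ds\Big)+c. \qquad\square$$

Call $\gamma_2\in\mathcal K_\infty$ *adapted* if it is convex and $\gamma_2(s)\ge s^2+\int_0^{2s}\sigma(r)\,dr$. In that case $\sigma\le\sigma(1)+\gamma_2$. Every convex $\mathcal K_\infty$ function has an adapted majorant. In the rest of this section, energy is measured with an arbitrary $\gamma_1\in\mathcal K$ and an adapted $\gamma_2$. When $m=0$ the latter plays no role.

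The next result is a version, with outputs and prescribed gains, of the bounded-energy characterizations of iISS in [3, 1].

**Proposition 2.5** A zero-detectable system which has no divergent trajectory of finite energy is iIOSS with gains $\gamma_1,\gamma_2$. □

Its proof rests on two lemmas.

**Lemma 2.6** Let $(x_k,u_k)$ be trajectories with $|x_k(0)|\le R$ and $\int_0^\infty\gamma_2(|u_k|)\le R$. Then there is a trajectory $(x,u)$ such that, along a subsequence, $x_k\to x$ locally uniformly and

$$\int_0^T\gamma_2(|u|)\le\liminf_k\int_0^T\gamma_2(|u_k|)\qquad\forall T\ge0.$$

Consequently the energies satisfy $E(T)\le\liminf_kE_k(T)$.

*Proof.* By Lemma 2.4 the $x_k$ are uniformly bounded on each $[0,T]$. The $u_k$ are bounded in $L^2$, so the $\dot x_k$ are bounded in $L^2[0,T]$ and the $x_k$ are equicontinuous there. Choose a subsequence along which $x_k\to x$ locally uniformly and $u_k\to u$ weakly in $L^2$. Since (1) is affine in $u$, its integral form passes to the limit. The functional $\int_0^T\gamma_2(|u|)$ is convex and, by Fatou's Lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous. ∎

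**Lemma 2.7** In a zero-detectable system, a trajectory of finite energy with $\inf_t|x(t)|>0$ is divergent.

*Proof.* Otherwise $x(t_k)$ is bounded for some $t_k\to\infty$. The trajectories shifted by $t_k$ have energies tending to zero. Lemma 2.6 gives a trajectory of zero energy which is bounded away from the origin. Its input and output vanish, contradicting item 1 of Definition 2.2. ∎

*Proof.* (Proposition 2.5)

*Step 1.* For all $R,\delta>0$ there is $T=T(R,\delta)$ such that every trajectory with $|x(0)|\le R$ and $E(T)\le R$ satisfies $|x(t)|<\delta$ for some $t\le T$.

If not, there are trajectories with $|x_k(0)|\le R$, $E_k(k)\le R$, and $|x_k|\ge\delta$ on $[0,k]$. Switch their inputs to zero after time $k$. Lemma 2.6 gives a trajectory of energy at most $R$ with $|x|\ge\delta$ at all times. By Lemma 2.7 it is divergent, contrary to the hypothesis.

*Step 2.* For $R>0$, let $\omega_0(R)$ be the supremum of $|x(t)|$ over all trajectories and times with $|x(0)|\le R$ and $E(t)\le R$. We claim it is finite.

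Suppose $|x(t)|>R$, and let $s$ be the last time before $t$ with $|x(s)|=R$. Step 1, applied from time $s$, gives $t-s<T(R,R)$. Lemma 2.4 then bounds $|x(t)|$ in terms of $R$.

*Step 3.* We claim that $\omega_0(R)\to0$ as $R\to0$.

Suppose instead that $\omega_0(R)>\varepsilon>0$ for all $R>0$, and take $\delta<\varepsilon$ as in Definition 2.2. For each $k>1/\delta$ there is then a piece of a trajectory which runs from $|x|=\delta$ to $|x|=\varepsilon$, stays in $\{|x|\ge\delta\}$, and has energy at most $1/k$. Its duration $\tau_k$ is less than $T(\delta,\delta)$.

Shift these pieces to start at time zero, continue them with zero input, and apply Lemma 2.6 along a subsequence with $\tau_k\to\tau$. The limit has $u=0$, $|x(0)|=\delta$, $|x(\tau)|=\varepsilon$, and $y=0$ on $[0,\tau]$. Thus $\tau>0$, and $x(0)\in N$ by analyticity. This contradicts the choice of $\delta$.

*Step 4.* By Steps 2 and 3, the nondecreasing function $\omega_0$ has a majorant $\omega\in\mathcal K_\infty$. Every trajectory satisfies

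$$|x(t)|\le\omega\big(\max\{|x(s)|,E(t)\}\big),\qquad 0\le s\le t. \tag{3}$$

Let $\Phi(r,t)$ be the supremum of $|x(t)|$ over the trajectories with $|x(0)|\le r$ and $|x(t)|>\omega(E(t))$, where $\sup\emptyset=0$. For these trajectories, (3) gives $E(t)<r$ and $|x(t)|\le\omega(r)$. If moreover $r\le R$ and $t\ge T(R,\delta)$, then Step 1 and (3) give $|x(t)|\le\omega(\delta)$.

Thus $\Phi(r,t)\le\omega(r)$, and $\Phi(r,t)\to0$ as $t\to\infty$, uniformly for bounded $r$. Any such function has a majorant $\beta_0\in\mathcal{KL}$ ([10], Lemma 2.12). Hence (2) holds with $\alpha=\omega^{-1}$ and $\beta=\omega^{-1}\circ\beta_0$. ∎

## 3 Characterization for Systems without Inputs

**Theorem 1** *For a forward complete analytic system without inputs, the following statements are equivalent.*

1. *The system is zero-detectable.*
2. *The system is iOSS.*
3. *The system has a bounded iOSS gain.*

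**Theorem 2** *Let $\gamma\in\mathcal K$.*

*(a) The function $\gamma$ is an iOSS gain for every zero-detectable rational system with globally Lipschitz $f$ if and only if*

$$\int_0^\infty\gamma(e^{-t})\,dt=\infty. \tag{4}$$

*(b) The function $\gamma$ is an iOSS gain for every zero-detectable rational system satisfying a bound $x\cdot f(x)\le C(1+|x|^2)$ if and only if*

$$\int_0^\infty\gamma\big(\exp(-e^{t})\big)\,dt=\infty. \tag{5}$$

*Each class contains a system on $\mathbb R^4$, with a scalar linear output, whose iOSS gains are exactly the functions satisfying the stated condition. In case (b) this system is polynomial.*

**Remark 3.1** By Theorem 1 and Lemma 3.3 of [8], a forward complete system is iOSS exactly when there are a smooth, proper, positive definite $V$, a continuous positive definite $\kappa$, and $\gamma\in\mathcal K$ with

$$\nabla V(\xi)\cdot f(\xi)\le-\kappa(|\xi|)+\gamma(|h(\xi)|)\qquad\forall\xi\in\mathbb R^n. \tag{6}$$

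So (6) characterizes zero-detectability in the setting of Theorem 1. The construction in [8] multiplies the iOSS gain only by a constant, which can be divided out. In the two classes of Theorem 2 one may therefore take, respectively,

$$\gamma(s)=\frac1{\log(e+1/s)},\qquad\gamma(s)=\frac1{\log\log(e^e+1/s)}$$

in both (2) and (6). Raised to any power greater than one, these functions violate (4) and (5), respectively. □

**Remark 3.2** Theorem 1 fails for $C^\infty$ systems. Take $\dot x=x$ on $\mathbb R$. Let $h$ be smooth and bounded, and nonzero exactly where $0<|x|<1$ or $\big|\log|x|-j\big|<2^{-j}$ for some integer $j\ge1$. Then $N=\{0\}$. However, the output of $x(t)=e^t$ is bounded and vanishes off a set of finite measure, so its energy is finite for every gain. □

**Remark 3.3** Theorem 2 has no counterpart for analytic systems. Given $\gamma\in\mathcal K$, take $\dot x=x$ and

$$h(x)=x\Big/\Big(1+\sum_{j\ge1}(x/j)^{2n_j}\Big).$$

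If the integers $n_j$ increase fast enough, then $\gamma(h(x))\le1/x$ for large $x$. Again $N=\{0\}$, while $x(t)=e^t$ has finite energy. We do not know whether one gain serves for all forward complete, zero-detectable rational systems when no growth bound is imposed. □

**Remark 3.4** Condition (4) says that $\int_0^1\gamma(s)\,ds/s=\infty$. Convergence of this integral is the condition used in [4] to drive an iISS system by an exponentially decaying signal. The gains which zero-detectability guarantees throughout class (a) are thus precisely those for which that argument is unavailable.

In fact, the gains obtained in the proofs below assign infinite energy to every output which is not identically zero. For the systems of Theorem 1, whatever an iOSS estimate says beyond zero-detectability lies in its particular comparison functions. □

### 3.1 Existence of a Gain

We give $C(\mathbb R_{\ge0},\mathbb R^p)$ the topology of locally uniform convergence. The next lemma is stated in the generality needed for Section 4.

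**Lemma 3.5** Let $\mathcal Y_1\subseteq\mathcal Y_2\subseteq\cdots$ be compact subsets of $C(\mathbb R_{\ge0},\mathbb R^p)$. Suppose that each $y\in\bigcup_j\mathcal Y_j$ is nonzero on a set of infinite measure, or is unbounded. Then there is $\gamma_1\in\mathcal K$ with $\int_0^\infty\gamma_1(|y|)=\infty$ for all these $y$. If the first alternative always holds, $\gamma_1$ can be chosen bounded.

*Proof.* For positive integers $j,l$ define

$$A_{j,l}=\{y:\operatorname{meas}\{|y|>1/l\}>j^2\},\qquad B_{j,l}=\{y:\operatorname{meas}\{|y|>j+1\}>1/l\}.$$

These sets are open by Fatou's Lemma, and they increase with $l$. For fixed $j$ they cover $\mathcal Y_j$. Hence $\mathcal Y_j\subseteq A_{j,l_j}\cup B_{j,l_j}$ for a strictly increasing sequence $l_j$.

Choose $\gamma_1\in\mathcal K$ with $\gamma_1(1/l_j)=1/j$ and $\gamma_1(j+1)=(j+1)l_j$ for all $j$. Then $\int_0^\infty\gamma_1(|y|)\ge j$ on $\mathcal Y_j$. Since the $\mathcal Y_j$ increase, the integral is infinite on their union.

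If the first alternative always holds, the sets $A_{j,l}$ alone cover $\mathcal Y_j$, and the requirement on $\gamma_1(j+1)$ can be dropped. ∎

*Proof.* (Theorem 1) Only $1\Rightarrow3$ needs an argument. Let $\mathcal Y_j$ consist of the outputs from the states $\xi$ with $|\xi|\le j$ and $\operatorname{dist}(\xi,N)\ge1/j$. This set is compact by continuous dependence on initial states, and its members have isolated zeros. Take a bounded $\gamma_1$ from Lemma 3.5. A trajectory of finite energy must then start in $N$, so it converges to zero. Proposition 2.5 applies. ∎

### 3.2 Sufficiency

To show that (4) and (5) suffice in Theorem 2, we bound the rate at which a nonzero output can decay. We first bound a vector of output derivatives from below, and then pass to the output itself. The first step uses the following inequality.

**Lemma 3.6** (Hörmander [7]) For a real polynomial $P$ with real zero set $S$, there are $a,b,c>0$ such that

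$$|P(x)|\ge c\,\operatorname{dist}(x,S)^a(1+|x|)^{-b}\qquad\forall x\in\mathbb R^n,$$

where the distance factor is omitted if $S$ is empty. □

Applied to denominators, this shows that rational functions grow at most polynomially. Applied to numerators, it shows that rational functions satisfy an inequality of the same form.

In the second step, it is essential that the measure obtained does not shrink as the dynamics become faster.

**Lemma 3.7** For all $k,p\ge1$ there is $c>0$ with the following property. Let $M\ge1$ be an integer and $\eta\in C^k([0,1],\mathbb R^p)$. Suppose $Y=(\eta,\dot\eta,\dots,\eta^{(k-1)})$ satisfies $|\dot Y|\le M|Y|$. Then

$$\operatorname{meas}\Big\{t\in[0,1]:|\eta(t)|\ge c\,M^{1-k}\min_{[0,1]}|Y|\Big\}\ge c.$$

*Proof.* Consider the functions $\varphi\in C^k([0,1],\mathbb R^p)$ for which $\Psi=(\varphi,\dots,\varphi^{(k-1)})$ satisfies $|\dot\Psi|\le2|\Psi|$. Those with $|\Psi(0)|=1$ have $|\Psi|\le e^2$ and $|\dot\Psi|\le2e^2$. They form a precompact subset of $C^{k-1}$ whose closure does not contain zero. So they have a common positive lower bound for $\max|\varphi|$, as well as a common Lipschitz constant. By homogeneity, there is $c>0$ such that every $\varphi$ with $|\dot\Psi|\le2|\Psi|$ satisfies $|\varphi|\ge c|\Psi(0)|$ on a set of measure at least $c$.

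Now let $\varphi(s)=\eta((i+s)/M)$, where $i\in\{0,\dots,M-1\}$. At corresponding points,

$$|\varphi^{(k)}|=M^{-k}|\eta^{(k)}|\le M^{1-k}|Y|\le|\Psi|.$$

Hence $|\dot\Psi|\le2|\Psi|$ and $|\Psi(0)|\ge M^{1-k}\min|Y|$. The asserted bound on $|\eta|$ therefore holds on at least a fraction $c$ of each interval $[i/M,(i+1)/M]$. ∎

*Proof.* (Theorem 2, sufficiency) Let $L$ denote the Lie derivative along $f$. We begin with the classical ascending chain argument (cf. [11]). The rational functions form a localization of the polynomial ring, and hence a Noetherian ring. This ring is preserved by $L$. So for some $k\ge1$ the components of $L^kh$ lie in the ideal generated by the components of

$$H=(h,Lh,\dots,L^{k-1}h).$$

It follows that $LH=AH$ for a matrix $A$ of rational functions. Along a solution, $Y(t)=H(x(t))=(y,\dots,y^{(k-1)})(t)$ obeys

$$\dot Y=A(x(t))Y. \tag{7}$$

In particular $N=H^{-1}(0)$, and a solution which starts outside $N$ never enters it.

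Fix a solution starting at $\xi\notin N$. Below, $C$ denotes positive constants which may depend on $\xi$. Class (a) is contained in class (b), so in both cases $|x(t)|\le Ce^{Ct}$. Since $A$ grows polynomially,

$$|A(x(t))|\le Ce^{Ct}. \tag{8}$$

From (7) and (8),

$$|Y(t)|\ge|Y(0)|\exp\Big(-\int_0^t|A(x(s))|\,ds\Big)\ge\exp(-Ce^{Ct}). \tag{9}$$

In case (a) this can be improved. Let $\ell$ be a Lipschitz constant for $f$. The flow $\phi_t$ exists for all real $t$ and preserves $N$. For $\nu\in N$,

$$|x(t)-\nu|\ge e^{-\ell t}|\xi-\phi_{-t}(\nu)|\ge e^{-\ell t}\operatorname{dist}(\xi,N).$$

Lemma 3.6, applied to $|H|^2$, now gives

$$|Y(t)|\ge C^{-1}e^{-Ct}. \tag{10}$$

Apply Lemma 3.7 on $[j,j+1]$ with $M=\lceil Ce^{Cj}\rceil$, as (8) permits. By (10) and (9), there is $a>0$ such that, for all large $j$,

$$|y(t)|\ge e^{-aj}\ \text{ in case (a)},\qquad|y(t)|\ge\exp(-e^{aj})\ \text{ in case (b)},$$

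on a subset of $[j,j+1]$ of measure at least $c$. By the integral test, (4) gives $\sum_j\gamma(e^{-aj})=\infty$ and (5) gives $\sum_j\gamma(\exp(-e^{aj}))=\infty$.

Thus every solution outside $N$ has infinite energy. The solutions in $N$ converge to zero, so Proposition 2.5 shows that $\gamma$ is an iOSS gain. ∎

### 3.3 Necessity

We construct one zero-detectable system with a divergent solution and a rapidly decaying output, and run it at two different speeds.

The output acts as a decaying perturbation of a stable subsystem, as in the examples of [16, 18]. The mechanism is that of Perron's example [12]. A rotating vector $w$ alternately damps and amplifies a scalar $v$. Damping wins over a full turn, but the temporary amplification is exponential in $|w|^2$. It lifts a very small perturbation to a fixed size, and this in turn makes $|w|$ grow.

Fix the constants

$$\varepsilon=\frac1{2040\pi},\qquad\lambda=e^{2\pi\varepsilon},\qquad\delta=\frac{1-\lambda^{-1}}{480\pi}.$$

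For $x=(w_1,w_2,v,z)\in\mathbb R^4$ put

$$\rho=w_1^2+w_2^2,\qquad g(v)=\frac{v^2}{6(1+v^2)}-\varepsilon,$$

so that $|g|\le1/6$. Let $F$ be the vector field of the following system, in which primes denote derivatives with respect to a time $\tau$:

$$\begin{aligned}
w_1'&=-w_2+g(v)w_1,\\
w_2'&=w_1+g(v)w_2,\\
v'&=-(1+\rho)v+\frac32\,\frac{w_1^2\,v}{1+v^2}+\delta(1+\rho)z,\\
z'&=-\delta(1+\rho)z,\qquad\qquad y=z.
\end{aligned} \tag{11}$$

The vector $w$ rotates at unit speed, and $\rho'=2g(v)\rho$. The two systems announced in Theorem 2 have output $z$ and vector fields

$$f_a=\frac{F}{1+\rho},\qquad f_b=(1+v^2)F.$$

The functions $w_i/(1+\rho)$, $w_1^2/(1+\rho)$, $v/(1+v^2)$ and $g$ are bounded and have bounded derivatives. Hence $f_a$ is globally Lipschitz. The field $f_b$ is polynomial. Moreover,

$$x\cdot f_a\le\tfrac16+\tfrac32-v^2+\delta(zv-z^2)\le2-\tfrac12v^2,$$

and so $x\cdot F\le2(1+\rho)$ and $x\cdot f_b\le4(1+\rho)$. Thus $f_a$ and $f_b$ satisfy the growth requirements of (a) and (b).

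The three fields are forward complete, and are positive multiples of one another. Their solutions therefore differ only by increasing homeomorphisms of $\mathbb R_{\ge0}$, and we may work with (11).

**Lemma 3.8** System (11) is zero-detectable.

*Proof.* Here $N=\{z=0\}$. Let $q=\frac38(w_1-w_2)^2$. Since $0\le q\le\frac34\rho$,

$$q'=-\tfrac34(w_1^2-w_2^2)+2g(v)q\le-\tfrac34(w_1^2-w_2^2)+\tfrac14\rho.$$

On $N$, either $v\equiv0$ or $v$ never vanishes. In the second case

$$(\log|v|+q)'\le-1-\rho+\tfrac32w_1^2-\tfrac34(w_1^2-w_2^2)+\tfrac14\rho=-1.$$

In both cases $|v(\tau)|\le Ke^{-\tau}$, where $K=|v(0)|e^{q(0)}$. From $\rho'\le(v^2/3-2\varepsilon)\rho$ we obtain

$$\rho(\tau)\le\rho(0)\exp\big(K^2/6-2\varepsilon\tau\big).$$

These two bounds give both items of Definition 2.2. ∎

**Lemma 3.9** System (11) has a solution with $z(0)=1$ and $\rho(\tau)\ge e^{2\varepsilon\tau}$ for all $\tau\ge0$.

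*Proof.* Let $\rho_0=120\log(1/\delta)$, which exceeds $150$, and start from $(\sqrt{\rho_0},0,0,1)$. Then $z>0$, $v\ge0$ and $w_1^2=\rho\cos^2\tau$ at all times. Write $\rho_j=\rho(j\pi)$. Since $|\rho'|\le\rho/3$ and $e^{\pi/3}<3$,

$$\rho_j/3\le\rho(\tau)\le3\rho_j\qquad\forall\tau\in[j\pi,(j+1)\pi]. \tag{12}$$

We prove by induction that $\rho_{j+1}\ge\lambda\rho_j$. Assume this for all indices less than $j$, so that $\rho_0\le\rho_i\le\lambda^{i-j}\rho_j$ for $i\le j$. By (12),

$$\delta\int_0^{(j+1)\pi}(1+\rho)\,d\tau\le4\pi\delta\sum_{i=0}^j\rho_i\le\frac{4\pi\delta}{1-\lambda^{-1}}\,\rho_j=\frac{\rho_j}{120}.$$

Therefore $z\ge e^{-\rho_j/120}$ up to time $(j+1)\pi$.

On $I=[j\pi,j\pi+\frac3{10}]$ we have $\cos^2\tau\ge\frac9{10}$ and $\rho\ge\rho_j/3\ge50$. Note that $\frac32\cdot\frac9{10}\cdot\frac{16}{17}>1.27$. At each time in $I$ at which $v\le\frac14$, it follows that

$$v'\ge(0.27\rho-1)v+\delta\rho z\ge\frac\rho4(v+4\delta z)\ge\frac{\rho_j}{12}(v+b), \tag{13}$$

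where $b=4\delta e^{-\rho_j/120}\in(0,1)$.

If $v$ stayed below $\frac14$ on $[j\pi,j\pi+\frac15]$, then at the end of this interval (13) would give

$$\tfrac54\ge v+b\ge b\,e^{\rho_j/60}=4\delta e^{\rho_j/120}\ge4\delta e^{\rho_0/120}=4,$$

which is absurd. So $v$ is at least $\frac14$ at some time in this interval. By (13) it cannot fall below $\frac14$ again during $I$.

Hence $g(v)+\varepsilon\ge\frac1{102}$ for a time at least $\frac1{10}$, while $g(v)+\varepsilon\ge0$ always. Consequently

$$\log\frac{\rho_{j+1}}{\rho_j}=2\int_{j\pi}^{(j+1)\pi}g(v)\,d\tau\ge2\Big(\frac1{1020}-\pi\varepsilon\Big)=2\pi\varepsilon,$$

which completes the induction. Finally, (12) gives $\rho(\tau)\ge\frac{\rho_0}{3\lambda}e^{2\varepsilon\tau}\ge e^{2\varepsilon\tau}$. ∎

*Proof.* (Theorem 2, necessity) By Lemma 3.8, the systems defined by $f_a$ and $f_b$ are zero-detectable. For each of them, the orbit of Lemma 3.9 is divergent.

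For $f_a$ we have $\dot z=-\delta z$, so the output along this orbit is $e^{-\delta t}$. If (4) fails, its energy is finite, and $\gamma$ is not an iOSS gain.

For $f_b$, observe first that

$$z(\tau)\le\exp\Big(-\delta\int_0^\tau e^{2\varepsilon s}\,ds\Big)\le\exp(-e^{\varepsilon\tau})$$

for large $\tau$. The time $t$ of $f_b$ satisfies $d\tau/dt=1+v^2\ge1$. Hence $0<y(t)\le\exp(-e^{\varepsilon t})$ for large $t$. If (5) fails, the energy is again finite, and $\gamma$ is not an iOSS gain.

Together with sufficiency, this also identifies all the iOSS gains of the two systems. ∎

## 4 Characterization for Systems with Inputs

An input can hold the output at zero for a while and then release it, so the zeros of an output need no longer be isolated. The following set accounts for this.

**Definition 4.1** The *zero dynamics set* $Z$ is the closure of the set of states $\xi$ for which some input $u$ gives $y(t,\xi,u)=0$ on an interval $[0,T]$ with $T>0$. □

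Clearly $N\subseteq Z\subseteq h^{-1}(0)$, and $Z=N$ when $m=0$.

**Theorem 3** *For a forward complete analytic system (1), the following statements are equivalent.*

1. *The system is iIOSS.*
2. *The system is zero-detectable, and there is a convex $\gamma\in\mathcal K_\infty$ such that every divergent trajectory with bounded output and $\int_0^\infty\gamma(|u|)<\infty$ satisfies $\operatorname{meas}\{t:x(t)\notin Z\}=\infty$.*

*In particular, if $Z$ is bounded, then iIOSS is equivalent to zero-detectability. In that case the output gain can be chosen bounded.*

**Remark 4.2** Suppose that $h$ vanishes only where $x_1=0$, and that

$$\dot x_i=x_{i+1}+g_i(x_1,\dots,x_i)u,\qquad g_i(0)=0,\qquad 1\le i<n.$$

Then $Z=\{0\}$. Every forward complete analytic system (1) of this form is therefore iIOSS, whatever the equation for $x_n$ and however fast $h$ decays at infinity. □

**Remark 4.3** Some restriction on the zero dynamics is needed. The system

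$$\dot x_1=\frac{x_2}{1+x_2^2}+u,\qquad\dot x_2=x_2,\qquad y=x_1$$

has $N=\{0\}$. The divergent curve $x(t)=(0,e^t)$ lies in $Z$, and is produced by an input with $|u(t)|\le e^{-t}$. A convex $\gamma\in\mathcal K_\infty$ satisfies $\gamma(s)\le\gamma(1)s$ on $[0,1]$, so $\int_0^\infty\gamma(|u|)<\infty$. By Theorem 3 the system is not iIOSS. □

### 4.1 Sufficiency

The next lemma replaces the isolation of zeros. Its proof adapts the zero dynamics algorithm ([9], Section 6.1) to sets of times which need not contain an interval.

**Lemma 4.4** Along every trajectory, the set $D=\{t:y(t)=0,\ x(t)\notin Z\}$ has measure zero.

*Proof.* Suppose not. Consider the connected embedded analytic submanifolds $M\subseteq\mathbb R^n\setminus Z$ for which

$$D_M=\{t\in D:x(t)\in M\}$$

has positive measure. Some component of $\mathbb R^n\setminus Z$ is one of them. Choose one of least dimension. After passing to a member of a countable open cover, we may assume that $M=\psi^{-1}(0)$ for an analytic submersion $\psi$ defined on an open subset of $\mathbb R^n$. (If $M$ is open, the conditions below involving $\psi$ are void.)

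We claim that an analytic function $\varphi$ on $M$ which vanishes at $x(t)$ for a set of $t\in D_M$ of positive measure is identically zero. If it were not, then at each of its zeros some partial derivative of $\varphi$ in a chart, possibly of order zero, would vanish and have nonzero gradient. The zeros of $\varphi$ would thus be covered by countably many connected analytic hypersurfaces of $M$. One of these would contradict the minimality of $\dim M$. This proves the claim, which is trivial when $\dim M=0$.

In particular $h=0$ on $M$. The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. So, with $a=D\psi\,f$ and $B=D\psi\,G$,

$$a(x(t))+B(x(t))u(t)=0\qquad\text{for almost all }t\in D_M.$$

Let $r$ be the maximal rank of $B$ on $M$. At these points $x(t)$, every minor of order $r+1$ of the matrix $(B\ \ a)$ vanishes. By the claim, these minors vanish on all of $M$.

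Near a point $\xi\in M$ at which $B$ has rank $r$, Cramer's rule therefore gives an analytic function $\mu$ on $M$ with $a+B\mu=0$. The vector field $f+G\mu$ is tangent to $M$, and its integral curve from $\xi$ has zero output. Hence $\xi\in Z$, a contradiction. ∎

*Proof.* (Theorem 3, $2\Rightarrow1$) Choose an adapted $\gamma_2\ge\gamma$. Let $\mathcal Y_j$ be the set of outputs of the trajectories satisfying

$$|x(0)|\le j,\qquad\int_0^\infty\gamma_2(|u|)\le j,\qquad|x(t)|\ge1\quad\forall t\ge0. \tag{14}$$

These sets increase with $j$, and they are compact by Lemma 2.6.

Suppose that one of these outputs were bounded and vanished off a set of finite measure. Its trajectory would have finite energy for any $\gamma_1$, and so would be divergent by Lemma 2.7. By Lemma 4.4 it would spend only finite time outside $Z$. This is excluded by statement 2.

Lemma 3.5 therefore provides $\gamma_1$ for which all the trajectories in (14) have infinite energy. A divergent trajectory of finite energy would have a tail satisfying (14) for some $j$, so there is none. By Proposition 2.5 the system is iIOSS.

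Now let $Z$ be bounded. Every divergent trajectory spends infinite time outside $Z$, so statement 2 reduces to zero-detectability. Moreover, no member of $\mathcal Y_j$, bounded or not, can vanish off a set of finite measure: applying Lemma 2.7 with any bounded $\gamma_1$, and then Lemma 4.4, gives the same contradiction. Lemma 3.5 then yields a bounded output gain. ∎

### 4.2 Necessity

*Proof.* (Theorem 3, $1\Rightarrow2$) Suppose (2) holds with gains $\gamma_1,\gamma_2\in\mathcal K$. Zero-detectability was noted in Remark 2.3. We first use chattering to replace $\gamma_2$ by a convex function.

Given an input $u$, put $u_k(t)=u(t)$ where $|u(t)|>1$. Elsewhere, put $u_k(t)=u(t)/|u(t)|$ if the fractional part of $kt$ is less than $|u(t)|$, and $u_k(t)=0$ otherwise.

For measurable $\theta$ with values in $[0,1]$, the indicator of the set where the fractional part of $kt$ is less than $\theta(t)$ converges weak-$*$ to $\theta$. This follows from periodic averaging when $\theta$ is simple, and in general by squeezing $\theta$ between simple functions. Hence, on bounded intervals, $u_k\to u$ and $\gamma_2(|u_k|)\to\hat\gamma(|u|)$ weak-$*$ in $L^\infty$, where

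$$\hat\gamma(s)=\begin{cases}\gamma_2(1)s&s\le1,\\ \gamma_2(s)&s>1.\end{cases}$$

For systems affine in the input, weak convergence of equibounded inputs implies uniform convergence of the solutions on bounded intervals ([15], Theorem 1). So (2) holds with $\hat\gamma$ in place of $\gamma_2$. It then holds with the convex $\mathcal K_\infty$ majorant

$$\gamma(s)=\gamma_2(1)s+\int_0^{2s}\gamma_2(r)\,dr,$$

and it extends to all trajectories by Remark 2.3.

Consider a trajectory with bounded output and $\int_0^\infty\gamma(|u|)<\infty$ which spends finite time outside $Z$. Since $h=0$ on $Z$, its energy for the gains $\gamma_1,\gamma$ is finite. It is therefore bounded, and in particular not divergent. ∎

## References

[1] D. Angeli, B. Ingalls, E. D. Sontag and Y. Wang, Separation principles for input-output and integral-input-to-state stability, *SIAM J. Control Optim.* 43 (2004).

[2] D. Angeli and E. D. Sontag, Forward completeness, unboundedness observability, and their Lyapunov characterizations, *Systems Control Lett.* 38 (1999).

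[3] D. Angeli, E. D. Sontag and Y. Wang, Further equivalences and semiglobal versions of integral input to state stability, *Dynamics and Control* 10 (2000).

[4] M. Arcak, D. Angeli and E. D. Sontag, A unifying integral ISS framework for stability of nonlinear cascades, *SIAM J. Control Optim.* 40 (2002).

[5] Q. Chen, A. Mironchenko and F. Wirth, From detectability of abstract linear systems to exponential output-to-state stability and back, arXiv:2609.35735 (2026).

[6] Q. Chen, A. Mironchenko and F. Wirth, Lyapunov theory for output-to-state stability of nonlinear infinite-dimensional systems, arXiv:2611.26501 (2026).

[7] L. Hörmander, On the division of distributions by polynomials, *Ark. Mat.* 3 (1958).

[8] B. Ingalls, Integral-input-output to state stability, arXiv:math/0106138 (2001).

[9] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[10] M. Krichman, E. D. Sontag and Y. Wang, Input-output-to-state stability, *SIAM J. Control Optim.* 39 (2001). Numbering as in arXiv:math/9911233.

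[11] D. Novikov and S. Yakovenko, Trajectories of polynomial vector fields and ascending chains of polynomial ideals, *Ann. Inst. Fourier* 49 (1999).

[12] O. Perron, Die Stabilitätsfrage bei Differentialgleichungen, *Math. Z.* 32 (1930).

[13] J. D. Schiller and M. A. Müller, On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability, arXiv:2305.05442 (2023).

[14] E. D. Sontag, Comments on integral variants of ISS, *Systems Control Lett.* 34 (1998).

[15] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[16] E. D. Sontag and M. Krichman, An example of a GAS system which can be destabilized by an integrable perturbation, *IEEE Trans. Automat. Control* 48 (2003).

[17] E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, *Systems Control Lett.* 29 (1997).

[18] A. R. Teel and J. Hespanha, Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials, *IEEE Trans. Automat. Control* 49 (2004).
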